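# The Fastest Node Regularization Makes Gaussian Belief Propagation Asymptotically Exact on Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian belief propagation (GaBP) on a loopy graph generally returns incorrect marginal precisions. Kamper et al. (2020) used node regularization to make it converge. They selected the regularization for speed alone, and saw in simulations that the precisions improved as well. We prove that, for high-dimensional Bayesian regression with a random design, speed forces accuracy. Suppose there are at least as many observations as variables, and let every node have its own regularization matrix, which may depend on the data in any way. We determine the best possible convergence rate of the means. We then show that the mean squared error of the precisions is bounded by an explicit multiple of the gap between the rate achieved and the best rate. An explicit regularization attains the best rate and makes every marginal asymptotically exact, although the graph is complete and ordinary GaBP has an error that does not vanish. For a heterogeneous prior, this rate is strictly better than the Chebyshev rate of every block-diagonal preconditioner. Nodes may have any size that is negligible relative to the sample size.

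**Keywords:** belief propagation, node regularization, marginal precisions, random matrices, Schwarz lemma

## 1. Introduction

We study the marginal distributions of $p$ disjoint groups of variables in a $k$-dimensional Gaussian model with precision matrix $S$ and potential vector $b$. The quantities of interest are the mean $S^{-1}b$ and the marginal precision matrices $\Theta_i=[(S^{-1})_{ii}]^{-1}$.

When GaBP converges, its means are correct, but loops corrupt its precisions (Weiss and Freeman, 2001). Much of the theory concerns convergence and fixed points (Malioutov et al., 2006; Kamper et al., 2019; Watanabe, 2026), or modifications that improve convergence (Johnson et al., 2009; El-Kurdi et al., 2012). Node regularization is one such modification. It ties each node to its previous mean by a quadratic penalty of weight $\lambda$ (Kamper et al., 2018).

Kamper et al. (2020) proved that the resulting algorithm, sGaBP-m, converges for large $\lambda$ with nodes of any size. In their experiments $\lambda$ minimized the number of iterations, yet the precisions were also much better than those of GaBP. They left open how accuracy depends on $\lambda$. They also suggested that multiple regularization parameters, if they could be selected, would improve both speed and accuracy.

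We answer these questions for the posterior of a linear regression with $N$ observations, $k=\gamma N$ coefficients and a random design. For $\gamma\le1$ there is an explicit $\rho<1$ with the following properties.

* **Speed forces accuracy (Theorem 2).** If any regularization makes the mean updates converge at rate $r$, then $r\ge\rho-o(1)$, and its posterior precisions $\hat P_i$ satisfy
$$\frac1k\sum_i\|\hat P_i-\Theta_i\|_F^2\le\frac{\gamma r^2}{1-r^2}\,(r^2-\rho^2)+o(1).$$
* **The rate $\rho$ is attained (Theorem 1).** An explicit regularization achieves it and makes all marginals asymptotically exact. For ridge regression this is simply $\lambda=k/N$, whatever the ridge penalty. For $\gamma<1$, a local rule without tuning parameters finds it.

Theorem 2 is the main result. It says that a user who tunes for speed, which can be observed, also obtains accurate precisions, which are expensive to check.

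The closest earlier work is that of Montanari et al. (2006). They ran BP on the *bipartite* graph of observations and variables, with a binary design and an isotropic prior. They gave proof sketches of convergence and of asymptotically exact variances, and identified the corresponding case of $\rho$. Their algorithm needs the design matrix, whereas sGaBP-m works on the pairwise graph of $S$. Short loops in that graph do not average out, as is familiar from the Hopfield model (Opper and Winther, 2001; Mézard, 2017).

The limiting formula for the true precisions is classical (Marchenko and Pastur, 1967; Tse and Hanly, 1999). At the optimum, our mean updates approach approximate message passing for a Gaussian prior (Donoho et al., 2009). That algorithm is statistically optimal among first-order methods (Celentano et al., 2020; Montanari and Wu, 2022); see also Pedregosa and Scieur (2020). These results exhibit an optimal method. Theorem 2 is a quantitative converse: *every* nearly optimal regularization is close to that method and carries the right variances, even if its parameters are chosen after seeing the design. Analytic interpolation was used earlier to bound the rates of iterations with scalar coefficients (Ugrinovskii et al., 2023). Our proof uses a Hilbert-space version of this idea.

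The paper is organized as follows:

1. Section 2 defines the algorithm and the models, and collects the tools.
2. Section 3 proves convergence to the exact marginals.
3. Section 4 proves that speed forces accuracy.
4. Section 5 compares sGaBP-m with other methods.

## 2. Preliminaries

### 2.1. Terminology

Node $i$ holds $d_i$ variables, and $d=\max_i d_i$. Sums over $j$ at node $i$ exclude $j=i$. Let $\mathcal B$ be the space of complex $k\times k$ matrices that are block diagonal with respect to the nodes. The blocks of $B\in\mathcal B$ are $B_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For a square matrix of any size, put
$$\langle B\rangle=\operatorname{Tr}(B)/N,\qquad \|B\|_N=\langle B^*B\rangle^{1/2}.$$

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The positive constants $c$, $C$ and $\theta<1$ may depend on the model and on parameters declared fixed. They never depend on $N$, the iteration, the node or $b$. Matrix terms $O(\cdot)$ are bounded in spectral norm.

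### 2.2. sGaBP-m with Multiple Regularization Parameters

At iteration $n\ge0$, node $i$ uses a real symmetric regularization matrix $\Lambda_i^{(n)}$. From its incoming messages $(Q_{ji}^{(n)},v_{ji}^{(n)})$ it forms
$$\Omega_i^{(n)}=-\sum_jQ_{ji}^{(n)},\quad \hat P_i^{(n)}=S_{ii}-\Omega_i^{(n)},\quad P_i^{(n)}=\hat P_i^{(n)}+\Lambda_i^{(n)},\quad P_{ij}^{(n)}=P_i^{(n)}-Q_{ji}^{(n)}.$$
The updates are
$$Q_{ij}^{(n+1)}=-S_{ji}[P_{ij}^{(n)}]^{-1}S_{ij},\tag{1}$$
$$P_i^{(n)}\mu_i^{(n)}=\Lambda_i^{(n)}\mu_i^{(n-1)}+b_i+\sum_jv_{ji}^{(n)},\tag{2}$$
$$v_{ij}^{(n+1)}=-S_{ji}[P_{ij}^{(n)}]^{-1}\big(P_i^{(n)}\mu_i^{(n)}-v_{ji}^{(n)}\big).\tag{3}$$
Node $i$ reports the mean $\mu_i^{(n)}$ and the precision $\hat P_i^{(n)}$. The choice $\Lambda_i^{(n)}=\lambda I$ gives the updates and output of Kamper et al. (2020). We start from $v^{(0)}=0$ and $\mu^{(-1)}=0$, with $Q^{(0)}$ either zero or a fixed point of (1).

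As in their convergence analysis, we study speed through the linear mean updates that remain once the precisions have converged.

**Definition 1 (Tuning and rate)** *A tuning is a real symmetric $\Lambda\in\mathcal B$ together with a fixed point $Q$ of (1) at which all $P_i$ and $P_{ij}$ are positive definite. It has rate $(C_0,r)$ if (2) and (3), run at this fixed point, give*
$$\|\mu^{(n)}-S^{-1}b\|\le C_0r^n\|b\|\quad\text{for all } n\ge0\text{ and all } b.$$
*Its precision error is $\mathrm{Err}=k^{-1}\sum_i\|\hat P_i-\Theta_i\|_F^2$.*

A tuning may depend on $S$ in any way, and $\Lambda$ need not be positive semidefinite.

### 2.3. Regression Models

**Definition 2 (Regression model)** *Let $S=D+W$ with $W=Z'Z$, where $Z$ is $N\times k$, and assume:*

1. *The entries of $\sqrt N Z$ are independent with a fixed common law. This law has mean 0 and variance 1, and is normal or bounded.*
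2. *$\gamma=k/N\to\gamma_\infty\in(0,\infty)$, and $d=o(N)$.*
3. *The prior precision $D\in\mathcal B$ is real and deterministic, $0\preceq D\preceq CI$, and its eigenvalue distribution converges.*
4. *Either $\gamma_\infty<1$ or $D\succeq cI$.*

We assume this model throughout. It also covers arbitrary nonsingular covariances between the covariates within each node. Indeed, (1)–(3) commute with block-diagonal changes of variables, so one can pass to whitened coordinates.

W.h.p. $\|Z\|\le C$ and $cI\preceq S\preceq CI$ (Bai and Yin, 1993). Let $h\in(0,1)$ solve
$$h+\langle h(D+hI)^{-1}\rangle=1.\tag{4}$$
The left side increases with slope at least one, so the solution is unique. Define
$$K=h(D+hI)^{-1},\qquad q=\langle K\rangle=1-h,\qquad\rho=\|K\|_N,\qquad\varepsilon=\sqrt{(d+\log N)/N}.$$
Assumption 4 gives $h\ge c$. Hence
$$cI\preceq K\preceq I,\qquad c\le\rho^2\le q\le1-c,\qquad q\le\sqrt\gamma\,\rho .$$
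The numbers $q$ and $\rho$ have limits $q_\infty$ and $\rho_\infty$. Note that $q_\infty\le\rho_\infty$ whenever $\gamma_\infty\le1$.

For $B\in\mathcal B$, put $\mathcal S_i(B)=\sum_jS_{ij}B_jS_{ji}$. The following standard estimates are proved in Appendix A.

**Lemma 1** *Let $B\in\mathcal B$ be deterministic, real symmetric and bounded. W.h.p., for all $i\ne j$,*
$$W_{ii}=I+O(\varepsilon),\quad S_{ij}=O(\varepsilon),\quad\mathcal S_i(B)=\langle B\rangle I+O(\varepsilon),\quad\Theta_i=D_i+hI+O(\varepsilon).$$

We work on the event where these estimates hold for $B=I,K,K^2$ and $(D+I)^{-1}$. The map $\mathcal S_i$ preserves the semidefinite order. Thus arbitrary symmetric perturbations of size $O(t)$ in the $B_j$ change it by $O(t)$.

### 2.4. A Two-Step Form of the Mean Updates

Let $R$ be $S$ with its diagonal blocks set to zero. For a family $z=(z_{ij})$ with $z_{ij}\in\mathbb R^{d_i}$, put $(\mathcal Rz)_i=\sum_jS_{ij}z_{ji}$. Then $\|\mathcal R\|\le\|R\|\le C$. Set $\mu^{(-2)}=0$.

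**Lemma 2** *Fix $\kappa$, and suppose the inverses of all $P_i^{(n)}$ and $P_{ij}^{(n)}$ have norm at most $\kappa$. Define $z^{(-1)}=0$ and*
$$z_{ij}^{(n)}=[P_{ij}^{(n)}]^{-1}\big[S_{ij}z_{ji}^{(n-1)}+Q_{ji}^{(n)}(\mu_i^{(n)}-\mu_i^{(n-2)})\big].$$
*Then, for $n\ge0$,*
$$P^{(n)}(\mu^{(n)}-\mu^{(n-1)})=b-S\mu^{(n-1)}+\Omega^{(n)}(\mu^{(n-1)}-\mu^{(n-2)})-\mathcal Rz^{(n-1)},\tag{5}$$
$$\|z^{(n)}\|\le C\varepsilon\big(\|z^{(n-1)}\|+\|\mu^{(n)}-\mu^{(n-2)}\|\big).\tag{6}$$

**Proof** We claim that
$$v_{ji}^{(n)}=-S_{ij}\mu_j^{(n-1)}+Q_{ji}^{(n)}\mu_i^{(n-2)}-S_{ij}z_{ji}^{(n-1)}.$$
Both sides vanish for $n=0$. Substituting the claim into (3), and using $P_i=P_{ij}+Q_{ji}$ and (1), gives the claim for $n+1$. Substituting it into (2), with $\Lambda_i=P_i-S_{ii}+\Omega_i$, gives (5).

For (6), use $\|S_{ij}\|\le C\varepsilon$, $\|Q_{ji}^{(n)}x\|\le C\varepsilon\|S_{ji}x\|$ and $\sum_j\|S_{ji}x\|^2\le\|R\|^2\|x\|^2$. ∎

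We therefore consider, for $A,M\in\mathcal B$, the matrices defined by $H_{-2}=H_{-1}=0$ and
$$H_n=H_{n-1}+A(I-SH_{n-1})+M(H_{n-1}-H_{n-2}).\tag{7}$$
Put $\Pi(u)=(1-u)(I-uM)+uAS$, and write $\Pi(u)^{-1}=\sum_{n\ge0}\Phi_nu^n$, with $\Phi_{-1}=0$. Taking generating functions in (7) gives
$$H_n-H_{n-1}=\Phi_nA,\qquad I-H_nS=\Phi_{n+1}-\Phi_nM.\tag{8}$$
The pair of errors $(H_n-S^{-1},H_{n-1}-S^{-1})$ is updated by the matrix $L$, where, for $n\ge1$,
$$L=\begin{bmatrix}I-AS+M&-M\\I&0\end{bmatrix},\qquad L^n=\begin{bmatrix}\Phi_n&-\Phi_{n-1}M\\\Phi_{n-1}&-\Phi_{n-2}M\end{bmatrix}.\tag{9}$$

### 2.5. An Operator Model of the Design

We use the Fock-space model of free probability. Let $l_{at}$, for $a\le N$ and $t\le k$, be the creation operators on the full Fock space over $\mathbb C^{Nk}$, with vacuum $\omega$. They are isometries with mutually orthogonal ranges, and $l_{at}^*\omega=0$. With $E_{at}$ the $N\times k$ matrix units, put
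$$U=N^{-1/2}\sum E_{at}\otimes l_{at},\qquad V=N^{-1/2}\sum E_{at}'\otimes l_{at}.$$
Define $Z_f=U+V^*$, $W_f=Z_f^*Z_f$ and $S_f=D+W_f$. For matrices $J$ and $B$ of orders $N$ and $k$,
$$U^*JU=\langle J\rangle I_k,\qquad V^*BV=\langle B\rangle I_N.\tag{10}$$

Let these operators act by left multiplication on matrices tensored with Fock vectors, where $k\times k$ matrices carry the norm $\|\cdot\|_N$. The operator $\ell=VU$ satisfies $\ell^*B\ell=\langle B\rangle I$. We may therefore identify $B_0\ell B_1\cdots\ell B_m(I\otimes\omega)$ isometrically with the vector $B_0\otimes\cdots\otimes B_m$ in
$$\mathcal H=\bigoplus_{m\ge0}\mathcal B^{\otimes(m+1)}.$$
We call $m$ the level. On $\mathcal H$, an element of $\mathcal B$ multiplies the first factor, $\ell\xi=I\otimes\xi$, and $\ell^*(B\otimes\xi)=\langle B\rangle\xi$. On level zero, $\ell^*$ vanishes.

By (10), $U^*U=I$, and $VV^*=\ell\ell^*$ on $\mathcal H$. Hence
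$$W_f=(I+\ell)(I+\ell^*)\quad\text{on }\mathcal H.\tag{11}$$
Since $\|\ell\|=\sqrt\gamma$, assumption 4 gives $S_f\succeq cI$ on $\mathcal H$.

Linear equations in $\mathcal H$ have explicit solutions. Take $G\in\mathcal B$ and $g=(1+\langle G\rangle)^{-1}$ with $|g|\,\|G\|_N<1$, and put
$$\xi[G]=\sum_{m\ge0}(-g)^mG^{\otimes(m+1)}.$$
The vector $\xi=\xi[G]$ satisfies $\xi=G-gG\otimes\xi$ and $(I+\ell^*)\xi=g\xi$. For $B_1,B_2\in\mathcal B$, (11) then gives
$$(B_1+B_2W_f)\xi=(B_1+gB_2)G+g\,[B_2-(B_1+gB_2)G]\otimes\xi .$$
Consequently
$$(B_1+gB_2)G=B_2\quad\Longrightarrow\quad(B_1+B_2W_f)\,\xi[G]=B_2.\tag{12}$$
Taking $B_1=D$, $B_2=I$ and $G=K/h$, so that $g=h$, we obtain
$$\xi_*:=S_f^{-1}I=h^{-1}\sum_{m\ge0}(-1)^mK^{\otimes(m+1)}.\tag{13}$$

Two lemmas connect this model with $Z$. The first, proved in Appendix B, allows coefficients that depend on the data.

**Lemma 3** *Fix $\kappa$ and a noncommutative polynomial $f$. Then, in probability,*
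$$\sup\big|\langle f(W,B_1,\dots,B_m)\rangle-\big(I,f(W_f,B_1,\dots,B_m)I\big)_{\mathcal H}\big|\to0,$$
*where the supremum is over all $B_t\in\mathcal B$ with $\|B_t\|\le\kappa$. In particular, $\|f(W,B_1,\dots,B_m)\|_N-\|f(W_f,B_1,\dots,B_m)I\|_{\mathcal H}\to0$ uniformly.*

The second is a special case of Bandeira et al. (2023, Theorem 2.1) for normal entries, and of Brailovskaya and van Handel (2024, Section 2.3) for bounded entries.

**Lemma 4** *Fix $\eta>0$. Let $Y=Y_0+\sum_a\zeta_aY_a$ have order $O(N)$, where $Y_0$ and the $Y_a$ are deterministic and self-adjoint, and the $\zeta_a$ are independent with the law in Definition 2. Suppose that $\|\sum Y_a^2\|=O(1)$, that $\max\|Y_a\|=O(N^{-1/2})$, and that the covariance matrix of the entries of $Y$ has norm $O(1/N)$. W.h.p. the spectrum of $Y$ lies within $\eta$ of the spectrum of $Y_0\otimes I+\sum Y_a\otimes(l_a+l_a^*)$.*

## 3. Convergence to the Exact Marginals

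We consider two regularizations. The first is constant:
$$\Lambda^\star=qK^{-1}=qI+(q/h)D.\tag{14}$$
If $D$ is a multiple of the identity, then $K=(q/\gamma)I$, so $\Lambda^\star=\gamma I$.

The second is a local rule, which uses only the data and messages available at the node:
$$q_i^{(n)}=\frac1{d_i}\operatorname{Tr}\big(W_{ii}^{-1}\Omega_i^{(n)}\big),\qquad\Lambda_i^{(n)}=\Omega_i^{(n)}+\frac{q_i^{(n)}}{1-q_i^{(n)}}D_i.\tag{15}$$
Under a flat prior, it adds back exactly the precision that the incoming messages removed.

**Theorem 1** *Fix $r$ with $\max(\rho_\infty,q_\infty)<r<1$. Run sGaBP-m from $Q^{(0)}=0$ using (14), or using (15) if $\gamma_\infty<1$. W.h.p. the algorithm is well defined and converges, and for all $n\ge0$ and all $b$,*
$$\max_i\|\hat P_i^{(n)}-\Theta_i\|\le C(\theta^n+\varepsilon),\qquad\|\mu^{(n)}-S^{-1}b\|\le Cr^n\|b\|.$$
*The limit of $(\Lambda^{(n)},Q^{(n)})$ is a tuning of rate $(C,r)$.*

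### 3.1. Precision Components

We show for both regularizations that $Q^{(n)}$ converges, that $P_{ij}^{(n)}\succeq P_i^{(n)}\succeq I/2$, and that
$$P^{(n)}=K^{-1}+O(\theta^n+\varepsilon),\qquad\Omega^{(n)}=qI+O(\theta^n+\varepsilon).\tag{16}$$
By Lemma 1, this implies the first bound of the theorem.

**The constant regularization.** Since $D+hI=hK^{-1}$,
$$P_i^{(n)}=K_i^{-1}+qI-\Omega_i^{(n)}+O(\varepsilon).$$
Suppose that all $Q_{ij}^{(n)}\preceq0$ and $\Omega^{(n)}\preceq(q+a\varepsilon)I$ for a constant $a$. Then $P_{ij}^{(n)}\succeq P_i^{(n)}\succeq K_i^{-1}-(a+C)\varepsilon I$. Using $(K^{-1}-tI)^{-1}=K+tK^2+O(t^2)$ and Lemma 1, we get
$$\Omega^{(n+1)}\preceq\big[q+\rho^2(a+C)\varepsilon+C\varepsilon+o(\varepsilon)\big]I.$$
Since $\rho^2\le1-c$, the hypothesis persists if $a$ is large enough. It therefore holds for all $n$.

The update (1) is order preserving while the $P_{ij}$ are positive definite. Thus $Q^{(n)}$ decreases, and being bounded, it converges.

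For the lower bound, suppose $\Omega^{(n)}\succeq(q-t)I$ with $0\le t\le1$. Since $Q_{ji}^{(n)}=O(\varepsilon^2)$, we have $[P_{ij}^{(n)}]^{-1}\succeq K_i-tK_i^2-C\varepsilon I$. Hence $\Omega^{(n+1)}\succeq(q-\rho^2t-C\varepsilon)I$. Iterating from $t=q$ proves (16).

**The local rule.** Put $h_i=1-q_i$ and $Y_{ij}=D_i/h_i-Q_{ji}$. Then $P_i=W_{ii}+D_i/h_i$ and $P_{ij}=W_{ii}+Y_{ij}$. With $\Psi_j(Y)=W_{jj}^{-1}-(W_{jj}+Y)^{-1}$, the update of $h_i$ is
$$h_i^{(n+1)}=1-\gamma_i+\frac1{d_i}\operatorname{Tr}\Big[W_{ii}^{-1}\sum_jS_{ij}\Psi_j(Y_{ji}^{(n)})S_{ji}\Big],\tag{17}$$
where
$$\gamma_i=\frac1{d_i}\operatorname{Tr}\Big[W_{ii}^{-1}\sum_jS_{ij}W_{jj}^{-1}S_{ji}\Big]=\gamma+O(\varepsilon).$$
By induction, $Y_{ij}^{(n)}\succeq0$ and $1-\gamma_i\le h_i^{(n)}\le1$. In particular, the $Y_{ij}^{(n)}$ are bounded. Choose $\theta<1$ with $\theta\ge\max(\gamma,\gamma_i)$ and $Y_{ij}^{(n)}\preceq\theta P_{ij}^{(n)}$ for all $i,j,n$.

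Call two positive semidefinite matrices, or two positive numbers, *$t$-close* if each is at most $1+t$ times the other. The map $\Psi_j$ is monotone and satisfies $\Psi_j((1+t)Y)\preceq(1+t)\Psi_j(Y)$, so it preserves $t$-closeness.

Suppose $Y_{ij}^{(n)}$ and $Y_{ij}^{(n-1)}$ are $t$-close on every edge. The last term of (17) is at most a fraction $\gamma_i$ of the whole, so $h_i^{(n+1)}$ and $h_i^{(n)}$ are $\theta t$-close. Also, $P_{ij}^{(n)}$ and $P_{ij}^{(n-1)}$ are $\theta t$-close, and hence so are $-Q_{ij}^{(n+1)}$ and $-Q_{ij}^{(n)}$. It follows that $Y_{ij}^{(n+1)}$ and $Y_{ij}^{(n)}$ are $\theta t$-close. The hypothesis holds at $n=2$ for some finite $t$, because $P_{ij}^{(0)}$ and $P_{ij}^{(1)}$ are positive definite. Therefore all precision components, and $\Lambda^{(n)}$, converge.

To locate the iterates, note that
$$\Psi_j(Y_{ji}^{(n)})=D_j(D_j+h_j^{(n)}I)^{-1}+O(\varepsilon).$$
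If every $h_j^{(n)}$ is $t$-close to $h$, with $t\le C$, the main term is $t$-close to $I-K_j$. We have $\mathcal S_i(I-K)=(\gamma-q)I+O(\varepsilon)$ and $h=1-\gamma+(\gamma-q)$. The same argument applied to (17) shows that $h_i^{(n+1)}$ is $(\theta t+C\varepsilon)$-close to $h$. Thus $h_i^{(n)}=h+O(\theta^n+\varepsilon)$. This gives the first part of (16), and Lemma 1 gives the second.

### 3.2. Mean Components

By (5) and (16), the relevant recursion is (7) with $A=K$ and $M=qK$.

**Lemma 5** *Fix $r_1$ with $\max(\rho_\infty,q_\infty)<r_1<1$. For $A=K$ and $M=qK$, w.h.p. $\|L^n\|\le Cr_1^n$ for all $n$.*

**Proof** By (9) and Cauchy's estimate, it suffices to bound $\Pi(u)^{-1}$ for $|u|\le1/r_1$. A Neumann series does this for $|u|\le c$, so assume $c\le|u|\le1/r_1$.

Since $KD=h(I-K)$, we have $\Pi(u)=(1-qu)(I-uK)+uKW$. Consider
$$\mathcal Y(u)=\begin{bmatrix}(uK)^{-1}-I&Z'\\Z&-(1-qu)I_N\end{bmatrix}.$$
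Its Schur complement is $(1-qu)^{-1}(uK)^{-1}\Pi(u)$, and $|1-qu|\ge c$. It is therefore enough to bound $\mathcal Y(u)^{-1}$.

Let $\mathcal Y_f(u)$ be the same matrix with $Z_f,Z_f^*$ in place of $Z,Z'$. Put
$$\mathcal C=\begin{bmatrix}0&V\\U&0\end{bmatrix},\qquad\Gamma=\begin{bmatrix}uK&0\\0&-I_N\end{bmatrix}.$$
By (10), $\mathcal C^*\Gamma\mathcal C=\operatorname{diag}(-I_k,uqI_N)$. This yields a factorization of the kind used by Haagerup (1997) and Lehner (1999):
$$\mathcal Y_f(u)=(I+\mathcal C^*\Gamma)\,\Gamma^{-1}(I+\Gamma\mathcal C).$$
Now $(\Gamma\mathcal C)^2=-u\operatorname{diag}(KVU,UKV)$. Since $U$ is an isometry and $\|KV\|=\rho$, this has norm at most $\rho/r_1\le1-c$. By taking adjoints, the same bound holds for $(\mathcal C^*\Gamma)^2$. Hence $\|\mathcal Y_f(u)^{-1}\|\le C$.

Apply Lemma 4 to the self-adjoint dilation $\begin{bmatrix}0&\mathcal Y(u)\\\mathcal Y(u)^*&0\end{bmatrix}$. Each entry of $Z$ occupies four positions of this matrix, and its hypotheses hold. Thus, for each fixed $u$, w.h.p. the least singular value of $\mathcal Y(u)$ is at least $1/(2C)$. Since $\mathcal Y(u)$ is Lipschitz in $u$, uniformly in $N$, a fixed finite net extends the bound to the annulus. ∎

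### 3.3. Overall Convergence

Choose $r_1<r$ as in Lemma 5. Put $e^{(n)}=\mu^{(n)}-S^{-1}b$ and $x_n=(e^{(n)},e^{(n-1)},\varepsilon^{-1/2}z^{(n)})$. Lemma 2 and (16) give
$$\|x_n-(L\oplus0)x_{n-1}\|\le C(\theta^n+\sqrt\varepsilon)\|x_{n-1}\|.$$
By Lemma 5, the norm $|x|=\sup_{m\ge0}r_1^{-m}\|(L\oplus0)^mx\|$ satisfies $\|x\|\le|x|\le C\|x\|$. In this norm, for large $N$,
$$|x_n|\le(r_1+C\sqrt\varepsilon+C\theta^n)|x_{n-1}|\le r(1+C\theta^n)|x_{n-1}|.$$
The product $\prod_n(1+C\theta^n)$ is finite, and $|x_{-1}|\le C\|b\|$. This proves the bound on the means. The formula in the proof of Lemma 2 then shows that $v^{(n)}$ converges. The same argument, without the terms $\theta^n$, applies at the limiting fixed point. Theorem 1 follows. ∎

## 4. Speed Forces Accuracy

**Theorem 2** *Fix $C_0$, $r\in(0,1)$ and $\eta>0$. W.h.p. every tuning of rate $(C_0,r)$ satisfies*
$$\|P^{-1}-K\|_N^2\le\Delta+\eta\qquad\text{and}\qquad\mathrm{Err}\le\gamma\Delta+\eta,$$
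*where*
$$\Delta=\frac{r^2}{1-r^2}\Big(r^2-\max\{\rho^2,\|P^{-1}\|_N^2\}\Big).$$

The left sides are nonnegative. So for fixed $r<\rho_\infty$, w.h.p. no tuning has rate $(C_0,r)$. When $q_\infty\le\rho_\infty$, Theorem 1 shows that $\rho_\infty$ is the optimal rate. The first inequality then says that the optimal tuning is asymptotically unique, and the second says that it is asymptotically exact. Dropping $\rho^2$ from the maximum gives an error bound that involves only $\gamma$, the rate, and matrices computed by the algorithm.

### 4.1. Rigidity of Two-Step Recursions

The idea is that convergence at rate $r$ produces an analytic map from the disc of radius $1/r$ into a unit ball. Its derivative at $0$ is the step matrix $A$, and its value at $1$ is $K$, which encodes the true marginals. The Schwarz lemma ties the two together.

**Proposition 1** *Fix $\kappa$, $C_1$, $r\in(0,1)$ and $\eta>0$. There is an $n_0$ such that the following holds w.h.p. If $A,M\in\mathcal B$ have norms at most $\kappa$, and (7) gives $\|I-SH_n\|_N\le C_1r^n$ for $0\le n\le n_0$, then*
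$$\|A-K\|_N^2\le\frac{r^2}{1-r^2}\big(r^2-\max\{\rho^2,\|A\|_N^2\}\big)+\eta,\tag{18}$$
$$\|A_2\|_N^2\le r^2\big(r^2-\|A\|_N^2\big)+\eta,\tag{19}$$
*where $A_2=(1-\langle A\rangle)A+MA-A(D+I)A$.*

**Proof** *Step 1: passage to the operator model.* Let $\xi_n\in\mathcal H$ solve (7) with $S_f$ in place of $S$. For any fixed $n_0$, Lemma 3 shows that w.h.p. the hypothesis implies $\|I-S_f\xi_n\|\le2C_1r^n$ for $n\le n_0$. Since $S_f\succeq cI$,
$$\|\xi_n-\xi_*\|\le C_2r^n\qquad(n\le n_0),\tag{20}$$
where $C_2$ does not depend on $n_0$.

It remains to prove a deterministic statement: for some $n_0$ and all large $N$, (20) implies (18) and (19). Suppose this fails. Then there is a sequence of counterexamples along which both $n_0$ and $N$ tend to infinity.

*Step 2: the generating function.* Define formal power series $G(u)=\sum_{n\ge1}G_nu^n$ and $g(u)=(1+\langle G(u)\rangle)^{-1}$ by
$$\big[(1-u)(I-uM)+uAD+ug(u)A\big]G(u)=uA.$$
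This determines the $G_n\in\mathcal B$ recursively, and each has norm bounded independently of $N$. The first two are $G_1=A$ and $G_2=A+MA-A(D+I)A$. Hence
$$F(u):=g(u)G(u)=Au+A_2u^2+\cdots.$$

Since $G(0)=0$, (12) is valid for these formal series. Apply it with $B_1=(1-u)(I-uM)+uAD$ and $B_2=uA$. It shows that $\Xi(u)=\xi[G(u)]$ solves
$$\big[(1-u)(I-uM)+uAS_f\big]\Xi(u)=uA.$$
By (7), the generating function of the increments of $\xi_n$ solves the same equation. The formal solution is unique, so
$$\sum_{n\ge0}(\xi_n-\xi_{n-1})u^{n+1}=\sum_{m\ge0}(-g(u))^mG(u)^{\otimes(m+1)}.\tag{21}$$

*Step 3: a limit.* Pass to a subsequence along which all inner products among $I,K,G_1,G_2,\dots$ converge. The limiting Gram matrix is positive semidefinite. It is therefore realized by vectors in a Hilbert space, which we denote by the same letters. Interpret $\langle\cdot\rangle$ as the inner product with $I$, and define $\xi_*$ and $\xi_n$ by (13) and (21).

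Each $\xi_n$ is a finite sum of tensors, and $\rho\le1-c$. Thus $\|\xi_n-\xi_*\|$ is a continuous function of finitely many of the inner products. In the limit, (20) therefore holds for *every* $n$.

*Step 4: an analytic map into the ball.* The left side of (21) now converges for $|u|<1/r$, and equals $\xi_*$ at $u=1$. Its level-zero component is $G(u)$. So $G$ is analytic on this disc and $G(1)=K/h$. Consequently $g$ is meromorphic and $g(1)=h$.

By the identity theorem, the level-$m$ component equals $(-g(u))^mG(u)^{\otimes(m+1)}$ away from the poles of $g$. Its norm is $\|F(u)\|^m\|G(u)\|$. These norms are square summable in $m$, which forces $\|F(u)\|<1$. The singularities of $F$ are therefore removable. Thus $F$ maps the disc analytically into the closed unit ball, with
$$F(0)=0,\qquad F'(0)=A,\qquad F(1)=K.$$

*Step 5: the Schwarz lemma.* The function $f(w)=F(w/r)/w=\sum_{n\ge0}f_nw^n$ maps the unit disc into the closed unit ball. By Parseval's identity, $\sum\|f_n\|^2\le1$. Since $f_0=A/r$ and $f_1=A_2/r^2$, this gives (19) with $\eta=0$.

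By the Cauchy–Schwarz inequality,
$$\|f(r)-f(0)\|^2\le\frac{r^2}{1-r^2}\big(1-\|f(0)\|^2\big).$$
Apply the same bound to $f\big((r-w)/(1-rw)\big)$, which exchanges the values at $0$ and $r$. It shows that $\|f(0)\|$ on the right may be replaced by $\|f(r)\|$. Since $f(r)=K/r$, the two bounds give (18) with $\eta=0$.

Both inequalities hold in the limit with $\eta=0$. This contradicts the choice of the sequence. ∎

### 4.2. Proof of Theorem 2

Take a tuning of rate $(C_0,r)$. All estimates below are uniform over such tunings.

Since $\mu^{(0)}=P^{-1}b$, we have $\|P^{-1}\|\le C_0+\|S^{-1}\|\le C$. By (1), $Q_{ji}\preceq0$, so $P_{ij}\succeq P_i$ and $\|P_{ij}^{-1}\|\le C$. Hence $Q_{ji}=O(\varepsilon^2)$ and $\|\Omega\|\le C$.

Put $A=P^{-1}$ and $M=A\Omega$. For fixed $n_0$, Lemma 2 and induction give
$$\|\mu^{(n)}-H_nb\|\le C(n_0)\,\varepsilon\|b\|\qquad(n\le n_0).\tag{22}$$
For large $N$, the hypothesis of Proposition 1 thus holds with a constant $C_1$ that does not depend on $n_0$. Inequality (18) is the first assertion of the theorem.

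For the second, put $B=\Omega-\langle A\rangle I$, a bounded symmetric element of $\mathcal B$. Since $P_{ji}^{-1}=A_j+O(\varepsilon^2)$, we have $\Omega_i=(RAR)_{ii}+O(\varepsilon^2)$. Also $R=W-I+O(\varepsilon)$. Therefore
$$\|B\|_N^2=\langle B(W-I)A(W-I)\rangle-\langle A\rangle\langle B\rangle+O(\varepsilon).$$
By (11), the level-zero component of $(W_f-I)A(W_f-I)I$ is $\langle A\rangle I$. Lemma 3, which allows $A$ and $B$ to depend on $Z$, now gives $\|B\|_N=o(1)$.

By Lemma 1,
$$\hat P_i-\Theta_i=qI-\Omega_i+O(\varepsilon)=\langle K-A\rangle I-B_i+O(\varepsilon).$$
It follows that
$$\mathrm{Err}=\langle K-A\rangle^2+o(1)\le\gamma\|K-A\|_N^2+o(1).\tag{23}$$
Combining this with (18), applied with a smaller $\eta$, completes the proof. ∎

### 4.3. Selection by Iteration Count

In practice a regularization is selected by counting iterations. For a tolerance $t$, define the *iteration count* of a tuning as the least $T$ such that $\|\mu^{(n)}-S^{-1}b\|\le t\|b\|$ for all $n\ge T$ and all $b$.

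**Corollary 1** *Suppose $q_\infty\le\rho_\infty$. Fix $\kappa\ge2$ and $\eta>0$. For every sufficiently small fixed tolerance $t$, the following holds w.h.p. Every tuning with $\|P^{-1}\|\le\kappa$ whose iteration count is at most that of the tuning produced by $\Lambda^\star$ has $\mathrm{Err}\le\eta$.*

Thus minimizing the iteration count over any such family containing $\Lambda^\star$ yields nearly exact precisions. For ridge regression, a single scalar $\lambda$ is enough.

**Proof** Choose $\rho_\infty<r_1<r<1$ with $\gamma_\infty r^2(r^2-\rho_\infty^2)/(1-r^2)<\eta$. By Theorem 1, $\Lambda^\star$ has rate $(C_1,r_1)$ for some $C_1$. Let $T$ be the least integer with $C_1r_1^T\le t$.

Take a tuning with $\|P^{-1}\|\le\kappa$ and count at most $T$, and define $A$ and $M$ as in Section 4.2. By (22), for large $N$ we have $\|H_n-S^{-1}\|\le2t$ for $T\le n\le T+3$. Since $M=A\Omega$, (8) gives
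$$\Phi_{n+1}=I-H_nS+(H_n-H_{n-1})\Omega.$$
So $\Phi_{T+2}$, $\Phi_{T+3}$ and $\Phi_{T+4}$ have norms at most $Ct$, with $C$ independent of $t$. By (9), once $t$ is small,
$$\|L^{T+4}\|\le Ct\le CC_1r_1^{T-1}\le r^{T+4}.$$
Hence $\|L^n\|\le C(t)r^n$ for all $n$. Proposition 1 and (23) give the result. ∎

## 5. Comparison with Other Methods

**Theorem 3** *Each of the following statements holds w.h.p.*

1. *Run GaBP without regularization from $Q^{(0)}=0$. At every iteration $n\ge2$ before which all $P_{ij}$ have been positive definite, and at every node,*
$$\hat P_i^{(n)}\preceq\Theta_i-(q^2/h-C\varepsilon)I.$$
2. *Fix $\kappa$ and a noncommutative polynomial $f$ of degree at most $n$ in its first argument. For all $B_t\in\mathcal B$ of norm at most $\kappa$,*
$$\|f(S,B_1,\dots,B_m)-S^{-1}\|_N\ge c\rho^n,$$
*where $c$ depends only on the model.*
3. *Suppose the limiting eigenvalue distribution of $D$ is not a point mass. For every real positive definite $B\in\mathcal B$, the ratio $\chi$ of the extreme eigenvalues of $B^{-1}S$ satisfies*
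$$\frac{\sqrt\chi-1}{\sqrt\chi+1}\ge\rho_\infty+c.$$

Part 1 shows that regularization is necessary for exactness. It also applies to relaxed GaBP, which has the same precision updates.

Part 2 shows that longer memory and time-varying linear operations at the nodes cannot improve on $\rho$. By Lemma 2, it covers every schedule $\Lambda^{(n)}$ that is chosen without reference to $b$ and keeps the inverses bounded.

The quantity in part 3 is the rate of Chebyshev iteration and of the classical bound for conjugate gradients. When $q_\infty\le\rho_\infty$, sGaBP-m beats it for every block-diagonal preconditioner.

**Proof** *Part 1.* Since $(D+I)^{-1}\succeq K$, Lemma 1 gives $\Omega^{(1)}\succeq(q-C\varepsilon)I$. Hence $P_{ij}^{(1)}\preceq D_i+(h+C\varepsilon)I$. Inverting, and using $(D+hI)^{-1}=K/h$, gives $\Omega^{(2)}\succeq(q/h-C\varepsilon)I$. As in Section 3.1, $\Omega^{(n)}$ increases with $n$. Finally, $\hat P_i^{(n)}-\Theta_i=qI-\Omega_i^{(n)}+O(\varepsilon)$ and $q/h-q=q^2/h$.

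*Part 2.* The vector $\xi=f(S_f,B_1,\dots,B_m)I$ has no component above level $n$. By (13), $\|\xi-\xi_*\|\ge\rho^{n+2}/h$. Thus $\|I-S_f\xi\|\ge c\rho^n$. Lemma 3 transfers this bound to $\|I-Sf(S,B_1,\dots,B_m)\|_N$, and $\|S\|\le C$ gives the claim.

*Part 3.* Fix a small $s>0$ and put $r_0=\rho_\infty+s$. Suppose some $B$ has $(\sqrt\chi-1)/(\sqrt\chi+1)\le r_0$. Choose a multiple $A$ of $B^{-1}$ such that the eigenvalues of $AS$ lie in $[(1-r_0)^2,(1+r_0)^2]$. Then $0\prec A\preceq4S^{-1}$. Put $M=r_0^2I$.

The matrix $AS$ is self-adjoint for the inner product defined by $S$. On each of its eigenspaces, $\Pi(u)$ acts as $(1-r_0e^{\mathrm i\phi}u)(1-r_0e^{-\mathrm i\phi}u)$ for some real $\phi$. Hence $\|\Phi_n\|\le C(n+1)r_0^n$.

By (9), Proposition 1 applies with $r=\rho_\infty+2s$ and $\eta=s$. With constants independent of $s$, (18) gives $\|A-K\|_N\le C\sqrt s$, and (19) then gives $\|A_2\|_N^2\le C\sqrt s$.

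Replacing $A$ by $K$ in $A_2$ changes it by at most $C\|A-K\|_N$ in the norm $\|\cdot\|_N$. Since $KD=h(I-K)$, the result is $K(r_0^2I-qK)$. As $K\succeq cI$ and $q\ge c$, we conclude that
$$\min_{a\in\mathbb R}\|K-aI\|_N^2\le C\sqrt s.$$
The left side has a positive limit, by the assumption on $D$. This is a contradiction for small $s$. ∎

## 6. Conclusion and Further Research

For regression models with $\gamma_\infty\le1$, selecting a node regularization for speed also selects it for accuracy. The optimal rate is $\rho$, it is attained by (14), and every tuning that approaches it has nearly exact precisions.

The results have three limitations. First, they are asymptotic and concern random designs whose covariates are independent between nodes. Second, Theorem 2 measures speed at converged precisions, with a constant $C_0$ that does not grow with $N$. Third, when $q_\infty>\rho_\infty$, which requires more variables than observations, (14) is still exact but our upper and lower bounds on the rate differ. We do not know the fastest tuning in that case. It would also be useful to know which other random designs, and which non-Gaussian priors, admit an inequality like that of Theorem 2.

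## Appendix A. Proof of Lemma 1

Let $Z_i$ hold the columns of node $i$, and let $J$ be a symmetric $N\times N$ matrix independent of $Z_i$. For a unit vector $x$, the coordinates of $\sqrt NZ_ix$ are independent and uniformly subgaussian, with mean 0 and variance 1. For $0<t\le1$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\Pr\big(|x'Z_i'JZ_ix-\langle J\rangle|>t\|J\|\big)\le2e^{-cNt^2}.$$
A union bound over a $1/4$-net of at most $9^{d_i}$ unit vectors shows that, with probability at least $1-N^{-3}$,
$$\|Z_i'JZ_i-\langle J\rangle I\|\le C\varepsilon\|J\|.\tag{24}$$

Applying this with $J=I$ to the columns of each pair of nodes proves the first two estimates. For the third, take $J=\sum_{j\ne i}Z_jB_jZ_j'$. It satisfies $\|J\|\le C$ and $\langle J\rangle=\sum_{j\ne i}\langle B_jW_{jj}\rangle=\langle B\rangle+O(\varepsilon)$.

For the last estimate, let the subscript $-i$ denote deletion of node $i$. The Schur complement formula gives
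$$\Theta_i=D_i+Z_i'J_iZ_i,\qquad J_i=I-Z_{-i}S_{-i}^{-1}Z_{-i}'.$$
Put $J_0=I-ZS^{-1}Z'$ and $\bar h=\langle J_0\rangle$. Both $J_i$ and $J_0$ lie between $0$ and $I$, and their difference has rank at most $d_i$. By (24), $\Theta_i=D_i+\bar hI+O(\varepsilon)$.

Moreover,
$$\bar h=1-\langle S^{-1}W\rangle=1-\gamma+\sum_i\langle\Theta_i^{-1}D_i\rangle.$$
If $\gamma_\infty<1$, this shows that $\bar h\ge c$. If $D\succeq cI$, the same follows from $J_0=(I+ZD^{-1}Z')^{-1}$. Substituting the estimate for $\Theta_i$ now gives
$$\bar h+\langle\bar h(D+\bar hI)^{-1}\rangle=1+O(\varepsilon).$$
The left side of (4) has slope at least one, so $\bar h=h+O(\varepsilon)$. ∎

## Appendix B. Proof of Lemma 3

It suffices to treat $\varphi(Z)=\langle B_0WB_1\cdots WB_m\rangle$ with bounded $B_t\in\mathcal B$. Let $\varphi_f$ be its value in the operator model.

*Deterministic coefficients.* Regard $Z$ as an off-diagonal corner of a Wigner matrix of order $N+k$. A Wigner matrix whose standardized entries have uniformly bounded moments of all orders is asymptotically free from bounded deterministic matrices with a limiting joint distribution (Anderson et al., 2010, Theorem 5.4.5). Apply this, along subsequences, to the Hermitian and skew-Hermitian parts of the $B_t$ and the two coordinate projections.

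It follows that $\varphi(Z)$ is asymptotically a sum over noncrossing pairings of the letters $Z$ and $Z'$. Each term is evaluated by the contractions $ZBZ'\mapsto\langle B\rangle I$ and $Z'JZ\mapsto\langle J\rangle I$. By (10), this sum is exactly $\varphi_f$. So $\varphi(Z)-\varphi_f\to0$ in probability for every deterministic sequence of coefficients.

*Concentration.* Treat the real and imaginary parts of $\varphi$ separately. W.h.p. $Z$ lies in the convex set $\mathcal K=\{\|Z\|\le2+\sqrt{\gamma_\infty}\}$. On $\mathcal K$, with respect to the Frobenius norm, the gradient of $\varphi$ is $O(N^{-1/2})$ and its Hessian is $O(N^{-1})$.

Thus $\varphi+C\|Z\|_F^2/N$ and $C\|Z\|_F^2/N$ are convex and $O(N^{-1/2})$-Lipschitz on $\mathcal K$. Extend both to the whole space by infimal convolution, which preserves these properties. Let $\tilde\varphi$ be the difference of the extensions.

As functions of the entries of $\sqrt NZ$, both extensions are convex and $O(1/N)$-Lipschitz. Gaussian concentration, or the convex concentration inequality for bounded independent variables (Talagrand, 1996), gives
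$$\Pr(|\tilde\varphi-\mathbb E\tilde\varphi|>t)\le Ce^{-cN^2t^2}.\tag{25}$$
Since $\tilde\varphi=\varphi$ on $\mathcal K$, we have $\mathbb E\tilde\varphi-\varphi_f\to0$ along every deterministic sequence of coefficients, and hence uniformly in them.

*Uniformity.* The real dimension of $\mathcal B$ is $2\sum_id_i^2\le2kd=o(N^2)$. For fixed $t$, the admissible tuples $(B_0,\dots,B_m)$ therefore have a $t$-net in spectral norm with $e^{o(N^2)}$ elements. By (25), w.h.p. $|\varphi-\varphi_f|\le2t$ on the whole net. For $Z\in\mathcal K$, both $\varphi$ and $\varphi_f$ are $C$-Lipschitz in the coefficients. The supremum is thus at most $Ct$ w.h.p., and $t$ was arbitrary.

The statement about norms follows by applying this to $f^*f$. ∎
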